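# The Limits of Ordered Offers in Hiring Under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hiring under uncertainty problem, an employer has $k$ positions and time for $t$ sequential offers, which candidates accept independently with known probabilities. Purohit, Gollapudi and Raghavan gave a dynamic program that makes offers in order of value, and asked how close it comes to the optimal adaptive policy. We prove three limits on this approach. First, its worst-case ratio is below $0.872$, improving their bound of $0.927$. As $k\to\infty$ the ratio is $1-(1+o(1))/\sqrt{2\pi k}$, so the guarantee of Epstein and Ma is asymptotically tight against the true optimum. Second, no other order improves the rate: for large $k$, there is an instance on which every fixed order loses an $\Omega(1/\sqrt k)$ fraction, even with adaptive skipping. Third, no constant-factor extension of the deadline removes the loss. For fixed $k\ge2$ and $t\ge\sqrt{\log(1/\varepsilon)}$, the dynamic program needs $\Theta(t\sqrt{\log(1/\varepsilon)})$ offers in the worst case to obtain a $1-\varepsilon$ fraction of the optimum with $t$ offers.

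## 1 Introduction

An employer who has finished interviewing usually ranks the candidates and works down the ranking. With unlimited time, this is optimal. With a deadline, an offer to an excellent candidate who will probably decline takes time away from filling the positions. Whether that time can be spared depends on how the other offers turn out, and an employer who works down a ranking must decide before finding out.

Purohit et al. (2019) introduced a model of this trade-off. They showed that the best policy that moves down the ranking obtains at least half of the optimal value, gave an instance on which it obtains about $0.927$ of it, and left its true performance open. This paper asks: *how much does an employer lose by fixing the order of offers, and can a better order or a later deadline recover the loss?*

In the model, candidate $i\in\{1,\dots,n\}$ has value $v_i\ge0$ and is *active* with probability $p_i$, independently of the others. A candidate accepts an offer exactly when active, and is then hired. A policy makes at most $t$ offers to distinct candidates, one at a time, and stops after $k$ hires. Its value is the expected total value hired. We write $\mathsf{seqopt}_{k,t}$ for the best value of any policy. Randomized policies are mixtures of deterministic ones, so we only consider the latter.

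We study three classes of policies, each contained in the next.

- A *list* fixes a set $S$ and makes offers to it in non-increasing order of value. Its value $f(S)$ is the expected sum of the $k$ largest active values in $S$.
- A *value-ordered* policy chooses offers adaptively, but the values of the candidates it approaches never increase.
- A *fixed-order* policy chooses any permutation of the candidates, knowing the instance, and then makes offers to an adaptively chosen subsequence. (This contains the previous class when ties in value are broken in advance.)

The dynamic program $\mathsf{seqalg}$ of Purohit et al. sorts by value and computes the best policy for that order. Its value $\mathsf{seqalg}_{k,t}$ is at least $f(S)$ whenever $|S|\le t$, and it is optimal for $k=1$. For general $k$, the strongest guarantee we know of follows from Epstein and Ma (2024, Theorem 1 and Corollary 2). They show that a non-adaptive policy always obtains a $1-e^{-k}k^k/k!$ fraction of the optimum, and hence

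$$\mathsf{seqalg}_{k,t}\ \ge\ \Big(1-\frac{e^{-k}k^k}{k!}\Big)\,\mathsf{seqopt}_{k,t}.\tag{1}$$

This factor exceeds $0.729$ for $k\ge2$ and equals $1-(1+o(1))/\sqrt{2\pi k}$ for large $k$.

### 1.1 Our Contributions

- In Section 2, we give instances on which every value-ordered policy obtains less than $0.873$ of the optimum for $k=2$, and less than $0.872$ for $k=3$. As $k\to\infty$, the same family matches the loss in (1), including its leading constant.
- In Section 3, we show that for large $k$ the best fixed-order policy loses a $\Theta(1/\sqrt k)$ fraction in the worst case. In the hard instance, all values are nearly equal and so are all acceptance probabilities.
- In Section 4, we give $\mathsf{seqalg}$ more offers than the optimal policy. For fixed $k\ge2$, reaching $(1-\varepsilon)\mathsf{seqopt}_{k,t}$ can require $\Omega(t\min\{t,\sqrt{\log(1/\varepsilon)}\})$ offers. We prove a matching upper bound when $t\ge\sqrt{\log(1/\varepsilon)}$, and for all $t$ when $k=2$. In particular, matching the optimum exactly with two positions takes $\Theta(t^2)$ offers in the worst case.

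### 1.2 Related Work

The closest works are Purohit et al. (2019) and Epstein and Ma (2024). The four-candidate example of the former already has a certain candidate held in reserve and an unlikely candidate of very high value. Section 2 builds on these two ingredients. The latter prove (1) using the correlation gap of Yan (2011), and show that it is tight relative to their linear program. That leaves open the loss relative to the optimal policy, which can itself fall short of the linear program.

Gupta et al. (2017) and Bradac et al. (2019) bound adaptivity gaps for submodular probing under general constraints. Fixed orders with adaptive skipping appear in work on stochastic knapsack (Dean et al., 2008) and on Pandora's knapsack (Barak et al., 2025). Fu et al. (2018) and Segev and Singla (2021) give approximation schemes for related probing problems. Our lower bounds concern the form of a policy and hold regardless of running time.

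Giving a simple policy extra resources follows Bulow and Klemperer (1996). For dynamic pricing, Brustle et al. (2022) show that no bounded number of extra buyers matches the optimal auction exactly, while $\Theta(\log\log(1/\varepsilon))$ times as many buyers come within $1-\varepsilon$. Section 4 asks the analogous question when the candidate pool stays fixed and only the deadline grows.

## 2 Value Order: How much does the dynamic program lose?

An adaptive policy can fill all positions but one, and spend whatever time is left on long shots. A value-ordered policy has to approach the long shots first, before it knows how much time it can spare.

### 2.1 Keeping one position open

Fix $k\ge2$, let $m=k-1$, and define
$$F(y)=\mathbb E\big[\min\{m,\mathrm{Poisson}(y)\}\big].$$
This function is concave, with $F'(y)=\Pr[\mathrm{Poisson}(y)<m]$.

**Example 1.** Fix $0<x<\lambda$ and put $\mu=F'(x)$. For a large integer $h$, let $t=h+1$ and take the following candidates.

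| Type | Number | Probability | Value |
|---|---|---|---|
| safe | $1$ | $1$ | $1$ |
| regular | $h$ | $\lambda/h$ | $1$ |
| long shot | $h$ | $1/h^2$ | $\mu\lambda h$ |

**Procedure 1** FillThenGamble

1. Make offers to regular candidates until $m$ accept or $h$ offers have been made.
2. Make offers to long shots until one accepts or $h$ offers have been made in total.
3. If a position is open, hire the safe candidate.

**Lemma 1.** *In Example 1, as $h\to\infty$, every value-ordered policy obtains at most an $R_k(x,\lambda)+o(1)$ fraction of $\mathsf{seqopt}_{k,t}$, where*
$$R_k(x,\lambda)=\frac{1+F(x)+\mu(\lambda-x)}{1+\mu\lambda+(1-\mu)F(\lambda)}.$$

*Proof.* Let $\tau$ be the number of offers in step 1 of Procedure 1. The expected number of regular hires is
$$\frac{\lambda}{h}\,\mathbb E[\tau]=\mathbb E\big[\min\{m,\mathrm{Bin}(h,\lambda/h)\}\big]=F(\lambda)+o(1).$$
An offer to a long shot has expected value $\mu\lambda/h$. The probability that any long shot is active is at most $1/h$, independently of $\tau$. Steps 2 and 3 therefore yield at least
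$$\Big(1-\frac1h\Big)\Big(\frac{\mu\lambda}{h}\,(h-\mathbb E[\tau])+1\Big)=\mu\lambda-\mu F(\lambda)+1-o(1).$$
Adding the regular hires gives the denominator of $R_k$.

Now take a value-ordered policy. For large $h$, its offers to long shots come first. Let $a$ be the number of these offers when all are rejected. It makes more than $a$ only if one is accepted, so long shots contribute at most $(a+1)\mu\lambda/h$. Hires of value 1 contribute at most $k/h$ on the event that a long shot accepts.

If no long shot accepts, $h+1-a$ offers remain. The expected number of hires is then at most $1+\mathbb E[\min\{m,\mathrm{Bin}(h+1-a,\lambda/h)\}]$. Put $y=(h+1-a)\lambda/h$. By Poisson approximation, uniformly in $a$, the policy has value at most
$$1+F(y)+\mu(\lambda-y)+o(1).$$
Since $F$ is concave and $F'(x)=\mu$, this is largest at $y=x$. ∎

### 2.2 Choosing the parameters

Let $\rho_k$ be the infimum of $\mathsf{seqalg}_{k,t}/\mathsf{seqopt}_{k,t}$ over all deadlines and candidate sets.

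**Theorem 1.** *We have $\rho_2<0.873$ and $\rho_3<0.872$. As $k\to\infty$,*
$$\rho_k=1-\frac{1+o(1)}{\sqrt{2\pi k}}.$$

*Proof.* For $k=2$, we have $F(y)=1-e^{-y}$ and
$$R_2(1.17,\,2.72)=\frac{2.17070\ldots}{2.48840\ldots}<0.873.$$
For $k=3$, we have $F(y)=2-(2+y)e^{-y}$ and
$$R_3(2.2,\,4.16)=\frac{3.22958\ldots}{3.70381\ldots}<0.872.$$

For large $k$, take $x=m$ and $\lambda=m+m^{3/4}$. The denominator of $R_k$ exceeds its numerator by
$$\big(m-F(m)\big)-(1-\mu)\big(m-F(\lambda)\big).$$
The first term is $m\cdot e^{-m}m^m/m!=(1+o(1))\sqrt{m/2\pi}$. For the second, apply $(z-d)^+\le z^2/(4d)$ with $z=\lambda-\mathrm{Poisson}(\lambda)$ and $d=m^{3/4}$. This gives $m-F(\lambda)\le\lambda/(4m^{3/4})=O(m^{1/4})$. The denominator itself is $m+O(m^{3/4})$, so $R_k=1-(1+o(1))/\sqrt{2\pi k}$. Inequality (1) gives the matching lower bound on $\rho_k$. ∎

## 3 Filling $k$ Positions in Any Fixed Order

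The dynamic program can be run on any permutation of the candidates, and Procedure 1 does follow a fixed order. One might therefore hope that a better sorting rule makes the loss much smaller. We show that it can only improve the constant.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $k$, there is an instance with $t=2k$ on which every fixed-order policy has value at most $(1-c/\sqrt k)\,\mathsf{seqopt}_{k,t}$.*

By (1), this rate is best possible.

**Example 2.** Let $\theta,\eta\in(0,1/2)$ be constants chosen below. Put $t=2k$, $h=10\lfloor k/20\rfloor$ and $\delta=\eta/\sqrt k$.

| Type | Number | $p_i$ | $p_iv_i$ |
|---|---|---|---|
| neutral | $2k$ | $1/2$ | $1/2$ |
| A | $h$ | $1/2-\delta$ | $1/2-\delta\theta$ |
| B | $h$ | $1/2+\delta$ | $1/2+\delta(1-\theta)$ |

For large $k$, all values are within $4\delta$ of 1. We call types A and B *special*. Type A is worth an offer unless the positions are very unlikely to fill, and type B is worth an offer unless they are very likely to fill. After a bad start, one should use type B and postpone the decision on type A. After a good start, one should do the reverse. No single order allows both.

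**Reducing to fair coins.** A *schedule* is a rule that makes exactly $t$ offers to distinct candidates, each chosen as a function of the previous answers. Only its first $k$ acceptances count toward its value, so every schedule defines a policy. Call a schedule *ordered* if its offers to special candidates follow a fixed order. Padding a fixed-order policy with offers to neutral candidates gives an ordered schedule of at least the same value.

Let $N_s$ be the number of acceptances among the first $s$ offers, and let $I=\mathbf 1[N_t\ge k]$. Let $a$ and $b$ be the numbers of type A and type B candidates who never receive an offer, and define
$$G=a(\theta-I)+b(\theta-1+I).$$
Note that $G\le\theta h$ always. For a given schedule, $G$ is a function of the sequence of answers. We write $\mathbb E^\circ$ and $\Pr^\circ$ when these answers are replaced by independent fair coins.

**Lemma 2.** *There is a number $V_0$, the same for all schedules, such that the value of each schedule is within $4\eta^2\sqrt k+O(1)$ of $V_0+\delta\,\mathbb E^\circ[G]$.*

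*Proof.* Let $i_s$ receive the $s$th offer. The value is $\mathbb E[\sum_s p_{i_s}v_{i_s}]$ minus the expected value of the $(N_t-k)^+$ surplus acceptances. Each of these has value $1+O(\delta)$, and $\mathbb E[(N_t-k)^+]=O(\sqrt k)$. So the value is
$$\mathbb E\Big[\sum_s p_{i_s}v_{i_s}\Big]-\mathbb E[(N_t-k)^+]+O(1).$$

Let $\Psi_s(j)=\mathbb E[(j+\mathrm{Bin}(t-s,\tfrac12)-k)^+]$. Given the first $s-1$ answers, the expectation of $\Psi_s(N_s)-\Psi_{s-1}(N_{s-1})$ is
$$(p_{i_s}-\tfrac12)\,\Pr\big[N_{s-1}+\mathrm{Bin}(t-s,\tfrac12)\ge k\ \big|\ N_{s-1}\big].$$
The probability here is within $O(1/\sqrt{t-s+1})$ of $M_{s-1}:=\mathbb E^\circ[I\mid N_{s-1}]$. Summing over $s$, the value equals $k-\Psi_0(0)+\delta\,\mathbb E[W]+O(1)$, where
$$W=\sum_{s:\ i_s\text{ of type A}}(M_{s-1}-\theta)+\sum_{s:\ i_s\text{ of type B}}(1-\theta-M_{s-1}).$$

The relative entropy of the answer sequence with respect to fair coins is at most $4\delta^2t=8\eta^2$. By Pinsker's inequality, their total variation distance is at most $2\eta$. Since $|W|\le2h\le k$, replacing $\mathbb E$ by $\mathbb E^\circ$ changes $\delta\,\mathbb E[W]$ by at most $4\eta^2\sqrt k$.

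Under fair coins we may replace $M_{s-1}$ by $I$, because $i_s$ is determined by the first $s-1$ answers. Hence
$$\mathbb E^\circ[W]=\mathbb E^\circ[(h-a)(I-\theta)+(h-b)(1-\theta-I)]=h(1-2\theta)+\mathbb E^\circ[G].\qquad∎$$

**Beating every order.** Let *checkpoint $u$* be the moment when $uh$ offers remain. Define the normalized deficit and the chance of filling all positions by
$$Z(u)=\frac{2}{\sqrt h}\Big(\frac{t-uh}{2}-N_{t-uh}\Big),\qquad M(u)=M_{t-uh}.$$
For a constant $K$, set $\theta=e^{-0.475K^2}$ and $J=[0.99K,\,1.01K]$. Let $\mathcal E$ be the event $K\le Z(2)\le K+1$.

**Claim 3.** *There are constants $K$ and $c_0>0$ such that the following hold under fair coins for all large $k$.*

1. *$\Pr^\circ[\mathcal E]\ge c_0$. Given $\mathcal E$, each of $Z(1.2)$ and $Z(1)$ lies in $J$ with probability at least $0.99$.*
2. *If $Z(1)\in J$, then $M(1)\le\theta/100$.*
3. *Given any history at checkpoint $1.2$ with $Z(1.2)\in J$, we have $M(1.2)\le0.01$, and the conditional expectation of $\min\{M(0.1),1-M(0.1)\}$ is at least $40\theta$.*

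*The same statements hold with $(Z,M)$ replaced by $(-Z,1-M)$, including in the definition of $\mathcal E$.*

These are normal approximations, proved in Appendix A.

**Lemma 4.** *For large $k$ and every ordered schedule $\sigma$, there is a schedule $\sigma'$ whose $\mathbb E^\circ[G]$ is larger by at least $0.1\,c_0\theta h$.*

*Proof.* Suppose that at most $h/2$ of the last $h$ special candidates in the order have type A. The other case is symmetric, exchanging A with B, $I$ with $1-I$, and $Z$ with $-Z$.

The schedule $\sigma'$ makes only neutral offers until checkpoint 2. If $\mathcal E$ fails, it simulates $\sigma$ on the same sequence of answers. It copies each further special offer of $\sigma$, and uses the steps in which $\sigma$ makes a neutral offer to catch up on the special offers it postponed. There are $2h$ steps left and only $2h$ special candidates, so it always catches up. Thus the two schedules have the same $G$ outside $\mathcal E$.

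If $\mathcal E$ holds, $\sigma'$ spends the next $h$ offers on type B. It spends the last $h$ offers on neutral candidates if $M(1)<\theta$, and on type A otherwise. By parts 1 and 2 of Claim 3, under $\sigma'$,
$$\mathbb E^\circ[G\mid\mathcal E]=h\,\mathbb E^\circ[(\theta-M(1))^+\mid\mathcal E]\ge0.98\,\theta h.$$

It remains to bound $\mathbb E^\circ[G\mid\mathcal E]$ under $\sigma$. Condition on a history at checkpoint 1.2 with $Z(1.2)\in J$. Part 3 and Jensen's inequality give $\min\{M(1.2),1-M(1.2)\}\ge40\theta$. So each special candidate already skipped contributes at most zero to the expectation of $G$. Let $R$ be the number of special candidates not yet reached in the order, and let $a'$ and $b'$ count those among them, by type, who never receive an offer.

*Case $R\le1.35h$.* At most $0.85h$ of these candidates have type A. Their total contribution to $G$ is at most $\theta a'+\theta b'I$, whose expectation is at most $0.86\,\theta h$.

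*Case $R>1.35h$.* At checkpoint 0.1, let $a''$ and $b''$ count those who have still received no offer. Then $a''+b''\ge0.25h$. Also $a'\ge(a''-0.1h)^+$ and $b'\ge(b''-0.1h)^+$. Given the history at that checkpoint, the expectation of $a'I+b'(1-I)$ is therefore at least $0.05h\min\{M(0.1),1-M(0.1)\}$. The contribution to $G$ is $\theta(a'+b')-a'I-b'(1-I)$. By part 3, its expectation is at most $2\theta h-0.05h\cdot40\theta=0$.

Given $\mathcal E$, we have $Z(1.2)\notin J$ with probability at most $0.01$, and then $G\le\theta h$. So $\mathbb E^\circ[G\mid\mathcal E]\le0.87\,\theta h$ under $\sigma$. ∎

*Proof of Theorem 2.* Put $c_1=0.1c_0\theta$, which does not depend on $\eta$. For large $k$ we have $h\ge k/3$. By Lemmas 2 and 4, every fixed-order policy falls short of the optimum by at least
$$(c_1\eta/3-8\eta^2)\sqrt k-O(1).$$
Take $\eta=c_1/48$ and use $\mathsf{seqopt}_{k,t}\le2k$. ∎

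## 4 Extending the Deadline: How many offers make up for the loss?

In Example 1, doubling the deadline lets a list include every candidate. It is natural to guess that some constant factor always suffices. Let $T_k(t,\varepsilon)$ be the least $T$ such that
$$\mathsf{seqalg}_{k,T}\ge(1-\varepsilon)\,\mathsf{seqopt}_{k,t}$$
for every set of candidates.

**Theorem 3.** *For every $k\ge2$ there are constants $c_k,C_k>0$ such that, for all $t\ge1$ and $0<\varepsilon\le1/2$, with $L=\ln(1/\varepsilon)$,*
$$c_k\,t\min\{t,\sqrt L\}\ \le\ T_k(t,\varepsilon)\ \le\ C_k\,(t\sqrt L+L).$$
*In particular, $T_k(t,\varepsilon)=\Theta_k(t\sqrt L)$ when $t\ge\sqrt L$. For two positions, $T_2(t,\varepsilon)=\Theta(t\min\{t,\sqrt L\})$ for all $t$, and $T_2(t,0)=\Theta(t^2)$.*

Sections 4.1 and 4.2 prove the two inequalities. The statements for two positions then follow because the decision tree of a policy with $k=2$ has at most $t(t+1)/2$ offer nodes. The list of all candidates appearing in that tree does at least as well as the policy.

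### 4.1 A lower bound

The instance has $r$ increasingly rare scenarios, each with its own group of useful candidates. The candidate whose answer reveals a scenario is ranked just below that scenario's group.

**Example 3.** Fix integers $r,h\ge1$ and let $t=k-2+r+h$. For $1\le i\le r$, define
$$w_i=2^{-i},\qquad P_i=\prod_{j<i}16^{-j},\qquad g=P_rw_r,\qquad \beta_i=\frac{g}{hP_iw_i}.$$
Note that $4^{-r^2}\le g\le1/2$ and $h\beta_i\le1$. The candidates are:

- $k-2$ *fillers*, each of value 1 and probability 1;
- for each $i$, an *anchor* of value $w_i$ and probability $1-16^{-i}$;
- for each $i$, a *group* of $h$ candidates, each of value $(1+g)w_i$ and probability $\beta_i$.

Thus $P_i$ is the probability that anchors $1,\dots,i-1$ are all inactive.

**Procedure 2** AnchorThenGroup

1. Hire the fillers.
2. Make offers to anchors $1,2,\dots$ until some anchor $i$ accepts.
3. Make offers to group $i$, and then to the remaining anchors in order, until the last position is filled.

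**Lemma 5.** *In Example 3, every value-ordered policy with $T\le(r/6-2)h$ offers has value at most $(1-4^{-r^2}/k)\,\mathsf{seqopt}_{k,t}$.*

*Proof.* Let $V_1\ge V_2$ be the two largest values of active anchors, with missing values set to zero. Put $V=k-2+\mathbb E[V_1+V_2]$.

Anchor $i$ is the first active anchor with probability at least $\frac{15}{16}P_i$. Independently, group $i$ has an active member with probability $1-(1-\beta_i)^h\ge h\beta_i/2$. When both happen, Procedure 2 fills its last position with value at least $w_i$ in place of $V_2\le w_i/2$. Therefore
$$\mathsf{seqopt}_{k,t}\ \ge\ V+\sum_i\frac{15}{16}P_i\cdot\frac{h\beta_i}{2}\cdot\frac{w_i}{2}\ =\ V+\frac{15}{64}\,rg.\tag{2}$$

Now take a value-ordered policy. Apart from its first two hires that are not fillers, it collects at most $k-2$. Those two hires are worth at most $V_1+V_2+\sum_c(v_c-V_2)^+$, where $c$ ranges over the hired group members. Let $O_c$ be the event that $c$ receives an offer. The status of $c$ is independent of $O_c$ and the anchors jointly, so the value is at most
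$$V+\sum_i\ \sum_{c\,\in\text{ group }i}\beta_i\,\mathbb E\big[\mathbf 1_{O_c}\,(v_c-V_2)^+\big].$$

For $c$ in group $i$, we have $(v_c-V_2)^+\le gw_i+w_i\mathbf 1[V_2<w_i]$. The terms $gw_i$ contribute at most $\sum_ih\beta_igw_i\le g$ in total. The event $V_2<w_i$ can occur in two ways.

*Exactly one of anchors $1,\dots,i$ is active, and its index is some $j<i$.* This has probability at most $\sum_{j<i}P_i\,16^{j-i}\le P_i/15$. Even if every group member receives an offer, the total contribution is at most $rg/15$.

*Anchors $1,\dots,i-1$ are all inactive.* Since the policy is value-ordered, $O_c$ does not depend on anchors $i,\dots,r$. The contribution of $c$ is therefore
$$\beta_iw_iP_i\,\Pr[O_c\mid\text{no anchor is active}]=\frac gh\,\Pr[O_c\mid\text{no anchor is active}].$$
The conditioning is now the same for all groups, so these terms sum to at most $gT/h$.

Altogether, the value is at most $V+g(1+r/15+T/h)$. Since $\frac{15}{64}-\frac1{15}>\frac16$, this is at least $g$ below the bound in (2). Finally, $g\ge4^{-r^2}$ and $\mathsf{seqopt}_{k,t}\le k$. ∎

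To obtain the lower bound in Theorem 3, first suppose that $\min\{t,\sqrt L\}\ge100k$. Take $r=\lfloor\min\{t,\sqrt L\}/3\rfloor$ and $h=t-r-k+2\ge t/2$. Then $4^{-r^2}/k>\varepsilon$, so Lemma 5 gives $T_k(t,\varepsilon)\ge rt/24$.

In the remaining range, it suffices to note that $T_k(t,\varepsilon)\ge t/2$. This follows from $t$ identical candidates whose acceptance probability tends to zero.

### 4.2 A matching list

We now show that a list of length $O_k(t\sqrt L+L)$ suffices. Only its existence matters, since $\mathsf{seqalg}$ does at least as well.

The optimal policy can beat a list only when the list has fewer than $k$ active candidates above some value threshold. For each threshold, we record whom the optimal policy approaches in that event. We then show that all thresholds together account for only $O_k(t\sqrt L)$ offers.

By continuity, assume $0<p_i<1$ for all $i$. Index the candidates so that $v_1\ge\dots\ge v_n$, put $v_{n+1}=0$, and write $\Delta_\ell=v_\ell-v_{\ell+1}$ and $[\ell]=\{1,\dots,\ell\}$. Call $i$ *likely* if $p_i>1/2$, and *unlikely* otherwise. We use the following bound for any sum $N$ of independent indicators:
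$$\Pr[N<k]\le2^k\,\mathbb E[2^{-N}]\le2^ke^{-\mathbb E[N]/2}.\tag{3}$$
Set $\varepsilon'=\varepsilon^2/9$ and $b=\lceil4(k+\ln(1/\varepsilon'))\rceil$. The integer $T'$ is chosen at the end.

**Procedure 3** LongList

1. Let $B$ be the first $b$ likely candidates, or all of them if there are fewer.
2. Let $S'$ be a set of $T'$ unlikely candidates maximizing $f(B\cup S')$, or all of them if there are fewer.
3. Return the list $S=B\cup S'$.

In this subsection, $N_\ell$ is the number of active candidates in $S\cap[\ell]$, and $\pi_\ell=\Pr[N_\ell<k]$. Fix an optimal policy with $t$ offers. Let $a_\ell$ be its expected number of hires in $[\ell]$, and let $f_\ell=\mathbb E[\min\{k,N_\ell\}]$. Then
$$\mathsf{seqopt}_{k,t}=\sum_\ell\Delta_\ell a_\ell,\qquad f(S)=\sum_\ell\Delta_\ell f_\ell.$$
Let $\ell^*$ be the last index with $\pi_\ell>\varepsilon'$. Every candidate in $[\ell^*]\setminus S$ is unlikely. Otherwise $S\cap[\ell^*]$ would contain $b$ likely candidates, and (3) would give $\pi_{\ell^*}\le\varepsilon'$.

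**Relevant offers.** We consider two runs of the optimal policy on the same realization. In the *real run*, everyone answers according to their status. In the *pessimistic run*, members of $S$ do so and everyone else rejects. An offer in either run is *$\ell$-relevant* if
$$N_\ell+\#\{\text{members of }S\setminus[\ell]\text{ who accepted earlier in that run}\}<k.\tag{4}$$
The $\ell$-relevant offers form an initial part of the run, which is empty unless $N_\ell<k$.

Let $q_{\ell,j}$ be the expected number of $\ell$-relevant offers to $j$ in the two runs together, divided by $\pi_\ell$. Then $\sum_jq_{\ell,j}\le2t$ for each $\ell$. Define
$$q_j=\max_{0\le\ell\le\ell^*}q_{\ell,j},\qquad Q=\sum_jq_j.$$
This sum of pointwise maxima is analogous to the Shtarkov sum in universal coding (Shtarkov, 1987). Finally, let $r_\ell=\Pr[\ell\text{ is active}\mid N_\ell<k]$ for $\ell\in S$, and $r_\ell=0$ otherwise.

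**Claim 6.** *$\sum_{\ell\le\ell^*}r_\ell=O_k(\sqrt L)$, with a constant independent of $T'$.*

The proof is in Appendix A.

**Lemma 7.** *$Q\le2t\big(1+\sum_{\ell\le\ell^*}r_\ell\big)=O_k(t\sqrt L)$.*

*Proof.* We first show that $q_{\ell,j}\ge(1-r_\ell)\,q_{\ell-1,j}$. For $\ell\notin S$ the two sides are equal.

For $\ell\in S$, fix one of the runs and the statuses of everyone except $\ell$. Suppose the run reaches $j$ without an earlier offer to $\ell$. Then it does so whatever the status of $\ell$, and the count in (4) for $\ell-1$ does not depend on that status. The count for $\ell$ equals it when $\ell$ is inactive. In the other case, any offer to $j$ comes after an offer to $\ell$, and the two counts are always equal. Hence
$$\pi_\ell\,q_{\ell,j}\ge(1-p_\ell)\,\pi_{\ell-1}\,q_{\ell-1,j}.$$
The inequality follows because $(1-p_\ell)\pi_{\ell-1}=\Pr[\ell\text{ inactive},\,N_\ell<k]=(1-r_\ell)\pi_\ell$.

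Thus $q_{\ell-1,j}-q_{\ell,j}\le r_\ell\,q_{\ell-1,j}$. Telescoping gives $q_j\le q_{\ell^*,j}+\sum_{\ell\le\ell^*}r_\ell\,q_{\ell-1,j}$. Summing over $j$ proves the lemma. ∎

**Comparing the policies at one threshold.** The list gains from those of its members whom the optimal policy rarely approaches, and it loses from the candidates it omits. Let $U=\{i\in S':q_i\le1/8\}$, and define
$$m_\ell=\sum_{i\in U\cap[\ell]}p_i,\qquad u_\ell=\sum_{j\in[\ell]\setminus S,\ j\text{ unlikely}}p_jq_j.$$
Fix $C\ge64$, depending only on $k$, such that $2^{-k-1}e^{z/8}\ge k+z$ for all $z\ge C/8$.

**Lemma 8.** *For every $\ell\le\ell^*$,*
$$f_\ell-a_\ell\ \ge\ \pi_\ell\Big(\frac{m_\ell}{2k}-Cu_\ell\Big).$$

*Proof.* We drop the subscript from $N_\ell,\pi_\ell,m_\ell,u_\ell$, and write "relevant" for $\ell$-relevant. Let $H$ be the number of hires in $[\ell]$ in the real run. Let $Y$ be the number of accepted relevant offers to $[\ell]\setminus S$ in that run. Whether $j\notin S$ receives a relevant offer is independent of its own status, so $\mathbb E[Y]\le\pi u$.

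We always have
$$H\le\min\{k,N\}+Y.\tag{5}$$
This is clear if $N\ge k$ or if all offers are relevant. Otherwise, at least $k-N$ positions go to candidates outside $[\ell]$, so $H\le N$.

*Case 1: $m\le Cu$.* By (5), $f_\ell-a_\ell\ge-\pi u\ge\pi(m/(2k)-Cu)$.

*Case 2: $u\le1/8$.* For $i\in U\cap[\ell]$, let $D_i$ be the event that $N<k$, that $Y=0$, and that $i$ receives no relevant offer in the real run. Conditioning on $i$ being inactive cannot decrease $\Pr[N<k]$, and at most doubles the probability of any event. So
$$\Pr[D_i\mid i\text{ inactive}]\ \ge\ \pi-2\pi u-2\pi q_i\ \ge\ \pi/2.$$
Let $X$ count the active $i\in U\cap[\ell]$ for which $D_i$ would hold if $i$ alone were switched to inactive. Then $\mathbb E[X]\ge\pi m/2$.

Suppose $X\ge1$, and take a counted candidate $i$. Then $X\le N\le k$. The real runs with and without the switch agree until $i$ receives an offer. There are two possibilities.

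- All offers in the switched run are relevant. Then $i$ receives no offer, the runs coincide, and nobody in $[\ell]\setminus S$ is hired.
- Some offer in the switched run is not relevant. Then $k-N+1$ members of $S\setminus[\ell]$ accept before any offer to $i$, and so they accept in both runs.

Either way, $H\le N-1$. Together with (5), this shows that $H\le\min\{k,N\}+Y-X/k$ always. Taking expectations gives $f_\ell-a_\ell\ge\pi(m/(2k)-u)$.

*Case 3: $u>1/8$ and $m>Cu$.* Let $\tau$ be the transcript of the pessimistic run, cut off just after the first acceptance from $S\setminus[\ell]$ if there is one. When $N<k$, every offer in $\tau$ is relevant. Call $\tau$ *good* if:

- it has fewer than $k$ acceptances from $[\ell]$;
- the probabilities $p_i$ of its candidates in $U\cap[\ell]$ sum to at most $m/2$; and
- the probabilities $p_j$ of its candidates in $[\ell]\setminus S$ sum to at most $4u$.

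Given $N<k$, the first condition holds, and the two sums have expectations at most $m/8$ and $u$. By Markov's inequality, $\Pr[\tau\text{ good},\,N<k]\ge\pi/2$.

A good transcript leaves unobserved a part of $U\cap[\ell]$ whose probabilities sum to at least $m/2$. By (3), $\Pr[N<k\mid\tau]\le2^ke^{-m/4}$ for good $\tau$. Hence
$$\Pr[\tau\text{ good}]\ \ge\ \pi\,2^{-k-1}e^{m/4}.$$

The transcript depends only on the statuses in $S$, and all members of $[\ell]\setminus S$ are unlikely. Since $1-p\ge e^{-2p}$ for $p\le1/2$, given a good $\tau$ its candidates in $[\ell]\setminus S$ are all inactive with probability at least $e^{-8u}$. In that event, the real run either hires someone outside $[\ell]$ or coincides with $\tau$. Both imply $H<k$. Using $8u\le m/8$ and $m>C/8$, we obtain
$$k-a_\ell\ \ge\ \pi\,2^{-k-1}e^{m/4-8u}\ \ge\ \pi(k+m).$$
As $k-f_\ell\le k\pi$, it follows that $f_\ell-a_\ell\ge\pi m$. ∎

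**Completing the proof of Theorem 3.** First consider $\ell>\ell^*$. By (3), $m_\ell\le\mathbb E[N_\ell]\le2k+2\ln(1/\pi_\ell)$. Therefore
$$\pi_\ell(k+m_\ell)\le k\pi_\ell\big(3+\ln(1/\pi_\ell)\big)\le3k\sqrt{\pi_\ell}\le\varepsilon k,$$
and so $f_\ell\ge k-k\pi_\ell\ge(1-\varepsilon)a_\ell+\pi_\ell m_\ell$.

Put $g_i=\sum_{\ell\ge i}\Delta_\ell\pi_\ell$. We multiply the last bound and Lemma 8 by $\Delta_\ell$ and sum over $\ell$ to get
$$f(S)-(1-\varepsilon)\,\mathsf{seqopt}_{k,t}\ \ge\ \frac1{2k}\sum_{i\in U}p_ig_i\ -\ C\sum_{j\notin S,\ j\text{ unlikely}}q_jp_jg_j.\tag{6}$$
If $S$ contains every unlikely candidate, the right side is nonnegative and we are done.

Otherwise $|S'|=T'$. Let $j\notin S$ be an unlikely candidate maximizing $\gamma:=p_jg_j=f(S+j)-f(S)$. For each $i\in S'$, submodularity of $f$ and the choice of $S'$ give
$$\gamma\ \le\ f(S-i+j)-f(S-i)\ \le\ f(S)-f(S-i).$$
The last difference equals $p_i\sum_{\ell\ge i}\Delta_\ell\Pr[N_\ell<k\mid i\text{ inactive}]$, which is at most $2p_ig_i$. Also $|U|\ge T'-8Q$. The right side of (6) is thus at least
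$$\gamma\Big(\frac{T'-8Q}{4k}-CQ\Big).$$
This is nonnegative once $T'\ge(8+4kC)Q$. The bound on $Q$ in Lemma 7 does not depend on $T'$, so some $T'=O_k(t\sqrt L)$ suffices. The list has length at most $b+T'=O_k(t\sqrt L+L)$. ∎

## 5 Conclusions

Making offers in order of value can cost more than $12.8\%$ of the optimal value. With many positions, the worst-case loss is asymptotically $1/\sqrt{2\pi k}$, which a simple list already achieves, and other fixed orders can improve at most the constant. For a fixed number of positions, a slowly growing extension of the deadline recovers all but an $\varepsilon$ fraction of the optimum, but no constant-factor extension recovers all of it.

We have not determined the exact worst-case ratio of $\mathsf{seqalg}$, which lies between $0.729$ and $0.872$. The best constant in Theorem 2 and the dependence on $k$ in Theorem 3 also remain open.

## References

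Barak, Z., Berlin, A., Cohen, I. R., Eden, A., Porat, O., and Talgam-Cohen, I. Pandora's knapsack via simple policies. arXiv:2509.05956, 2025.

Bradac, D., Singla, S., and Zuzic, G. (Near) optimal adaptivity gaps for stochastic multi-value probing. In *APPROX/RANDOM*, 2019.

Brustle, J., Correa, J., Dütting, P., and Verdugo, V. The competition complexity of dynamic pricing. In *EC*, 2022.

Bulow, J. and Klemperer, P. Auctions versus negotiations. *American Economic Review*, 1996.

Dean, B. C., Goemans, M. X., and Vondrák, J. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research*, 2008.

Epstein, B. and Ma, W. Selection and ordering policies for hiring pipelines via linear programming. *Operations Research*, 2024. arXiv:2210.04059.

Fu, H., Li, J., and Xu, P. A PTAS for a class of stochastic dynamic programs. In *ICALP*, 2018.

Gupta, A., Nagarajan, V., and Singla, S. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In *SODA*, 2017.

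Purohit, M., Gollapudi, S., and Raghavan, M. Hiring under uncertainty. In *ICML*, 2019. arXiv:1905.02709.

Segev, D. and Singla, S. Efficient approximation schemes for stochastic probing and prophet problems. In *EC*, 2021.

Shtarkov, Y. M. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

Yan, Q. Mechanism design via correlation gap. In *SODA*, 2011.

## A Appendix: Deferred Proofs

*Proof of Claim 3.* We fix $K$ first and then let $k\to\infty$. For checkpoints $u>u'$, the increment $Z(u')-Z(u)$ is independent of the history at checkpoint $u$. Its distribution function converges uniformly to that of a centered normal with variance $u-u'$. Since $I=\mathbf 1[Z(0)\le0]$, we have
$$M(u)=\bar\Phi\big(Z(u)/\sqrt u\big)+o(1)$$
uniformly over histories, where $\bar\Phi$ is the standard normal upper tail.

For part 1, $Z(2)$ converges to a centered normal with variance 2, so $\Pr^\circ[\mathcal E]$ has a positive limit. Given $\mathcal E$, leaving $J$ requires an increment of size at least $0.01K-1$. This has probability below $0.01$ when $K$ is large.

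For part 2, $\bar\Phi(0.99K)\le e^{-0.49K^2}$, which is below $\theta/200$ when $K$ is large.

For part 3, the bound on $M(1.2)$ is immediate for large $K$. If $|Z(0.1)|\le1$, then $\min\{M(0.1),1-M(0.1)\}\ge\bar\Phi(\sqrt{10})-o(1)$. Given $Z(1.2)=z\in J$, the probability that $0\le Z(0.1)\le1$ is at least
$$\frac{e^{-z^2/2.2}}{\sqrt{2.2\pi}}-o(1)\ \ge\ \frac{e^{-0.464K^2}}{\sqrt{2.2\pi}}-o(1).$$
Since $0.464<0.475$, the product of these two bounds exceeds $40\theta$ when $K$, and then $k$, is large.

The normal limits are symmetric, so the same estimates apply to $(-Z,1-M)$. ∎

*Proof of Claim 6.* All indices below lie in $S\cap[\ell^*]$. For each $\ell$,
$$\sum_{i\le\ell}\Pr[i\text{ active}\mid N_\ell<k]=\mathbb E[N_\ell\mid N_\ell<k]<k.\tag{7}$$

*Unlikely candidates.* We have $r_\ell\pi_\ell=p_\ell\Pr[N_{\ell-1}\le k-2]$, so $r_\ell\le p_\ell$. If $\ell$ is unlikely, then for every $i\le\ell$,
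$$\Pr[i\text{ active},\,N_\ell<k]\ \ge\ p_i\Pr[N_\ell\le k-2]\ \ge\ \frac{p_i}{2}\Pr[N_{\ell-1}\le k-2]\ =\ \frac{p_i\,r_\ell\,\pi_\ell}{2p_\ell}.$$
By (7), $r_\ell\,\mathbb E[N_\ell]\le2kp_\ell$. Adding $r_\ell\le p_\ell$ gives
$$r_\ell\ \le\ \frac{3kp_\ell}{1+\mathbb E[N_\ell]}\ \le\ 3k\ln\frac{1+\mathbb E[N_\ell]}{1+\mathbb E[N_{\ell-1}]}.$$
By (3), $\mathbb E[N_{\ell^*}]=O_k(L)$. The unlikely candidates therefore contribute $O_k(\ln(1+L))$ in total.

*Likely candidates.* There are at most $b$ of these. Let $o_i=p_i/(1-p_i)$ be the odds of $i$. Set aside the $k-1$ likely candidates with the largest odds, which contribute less than $k$. If any remain, put each remaining candidate $i$ in the class $d_i\ge0$ for which $2^{d_i}\le o_i<2^{d_i+1}$. Then $1-p_i\le2^{-d_i}$.

When $N_{\ell^*}<k$, the active likely candidates lie in some set of $k-1$ likely candidates. A union bound over these sets gives
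$$\varepsilon'<\pi_{\ell^*}\le b^k\,2^{-\sum_id_i}.$$
Hence
$$\sum_i(d_i+1)\ \le\ L':=b+\log_2(b^k/\varepsilon')\ =\ O_k(L).\tag{8}$$

Suppose $i<\ell$ are in the same class. Take an outcome in which $\ell$ is active and $i$ is inactive. Exchanging their statuses preserves $N_\ell$ and multiplies the probability by $o_i/o_\ell\ge1/2$. So $\Pr[i\text{ active}\mid N_\ell<k]\ge r_\ell/2$. If $\ell$ is the $s$th member of its class in index order, (7) now gives $r_\ell\le2k/s$.

Let $n_s$ be the number of classes with at least $s$ members. By (8), $s\,(1+2+\dots+n_s)\le L'$, so $n_s\le\sqrt{2L'/s}$. The remaining likely candidates thus contribute at most
$$\sum_{s\ge1}\frac{2k}{s}\,n_s\ \le\ 2k\sqrt{2L'}\,\sum_{s\ge1}s^{-3/2}\ =\ O_k(\sqrt L).\qquad∎$$
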